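# A Short Proof of the Better-than-KL PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuzborskij, Jun, Wu, Jang and Orabona (2024) showed that the Kullback–Leibler (KL) divergence in high-probability PAC-Bayes bounds can be replaced by the Zhang–Cutkosky–Paschalidis (ZCP) divergence. Their proof relies on the regret of a betting algorithm, Ville's inequality, and an estimate of a Fenchel conjugate. We prove their main theorem without these tools, using Hoeffding's inequality at a fixed sample size, a union bound, and one pointwise inequality. The resulting bound is still uniform over all sample sizes and posteriors. It is also two-sided, and both the coefficient of the divergence and the failure probability are halved. The same pointwise inequality gives a short proof of their second theorem, on the optimal log-wealth.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations in $\mathcal X$, and let $f:\Theta\times\mathcal X\to[0,1]$ be measurable. Assume that $\mu(\theta)=\mathbb E f(\theta,X_i)$ does not depend on $i$, as is the case for identically distributed data. After seeing $n$ observations, a learner chooses a *posterior* distribution $P$ on $\Theta$. Its generalization gap is

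$$
\int\Delta_n\,dP,\qquad\text{where}\qquad \Delta_n(\theta)=\frac1n\sum_{i=1}^n\big(f(\theta,X_i)-\mu(\theta)\big).
$$

PAC-Bayes inequalities bound this gap through a divergence between $P$ and a *prior* $P_0$ that is fixed before the data are seen. Since McAllester (1998), the usual choice has been the KL divergence. Building on Zhang et al. (2022), Kuzborskij et al. (2024) instead used

$$
D_{\rm ZCP}(P,P_0;c)=\int|r-1|\sqrt{\ln\big(1+c^2(r-1)^2\big)}\,dP_0,\qquad r=\frac{dP}{dP_0}.
$$

Their main theorem states that, with probability at least $1-2\delta$, for all $n\ge1$ and all posteriors $P$,

$$
\int\Delta_n\,dP\le\frac{\sqrt2\,D_{\rm ZCP}\big(P,P_0;\sqrt{2n}/\delta\big)+2+\sqrt{\ln(2\sqrt n/\delta)}}{\sqrt n}.\tag{1}
$$

Up to constants and logarithmic terms, this replaces the classical complexity $\sqrt{D_{\rm KL}}$ by $\sqrt{D_{\rm KL}D_{\rm TV}}$, where $D_{\rm TV}\le1$ is the total variation distance.

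The original proof splits the gap into an integral against $P_0$ and an integral against $P-P_0$. The first is handled by a time-uniform Hoeffding inequality. The second is handled by Fenchel duality, which requires an imported estimate for the conjugate of $x\mapsto be^{x^2/(2a)}$. This leaves an exponential potential. The potential is compared with the wealth of the best constant bet, then with the wealth of an algorithm that has optimal-order regret, and is finally controlled by Ville's inequality.

**Our contributions.** We prove a stronger form of (1), Theorem 2, in two steps.

1. For any $G\ge0$, the single condition $\int e^G\,dP_0\le c$ implies a ZCP bound with parameter $c$ on $\int\sqrt G\,dP$, for every $P$ (Lemma 1). This step is deterministic and needs no convex conjugate.
2. With probability at least $1-\delta$, that condition holds for all $n$ with $G=(\sqrt n|\Delta_n|-1)_+^2$ and $c=\sqrt{2n}/\delta$ (Section 7).

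The point of subtracting $1$ in the second step is that Hoeffding's tail bounds become summable over $n$. A union bound then does the work of the betting algorithm, its regret analysis, and both time-uniform inequalities. Since no martingale is involved, the proof allows arbitrary dependence between different sample sizes (Remark 3).

Lemma 1 also yields the log-wealth inequality of Kuzborskij et al., again in a stronger form (Theorem 4).

## 2 Additional related work

**The ZCP divergence.** The divergence originates, in a slightly different form, in the regret bounds of Zhang et al. (2022). Kuzborskij et al. (2024) point out a second route to an inequality like (1): insert those regret bounds into the online-to-PAC conversion of Lugosi and Neu (2023). That route also rests on the analysis of an online algorithm. We know of no other earlier proof.

**Change of measure.** We keep from Kuzborskij et al. the idea of separating the prior from the rest of the posterior. Lemma 1 is an inequality of Young type. Its closest relative is the decorrelation lemma of Chu and Raginsky (2023, Lemma 1), which also avoids computing a conjugate. They obtain a fixed-$n$ PAC-Bayes bound in terms of $\int\sqrt{\ln(1+r)}\,dP$. Splitting according to the size of a density ratio is a classical device in information theory; see Hellström and Durisi (2020) and Liu et al. (2026) for its use in generalization bounds.

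**Uniformity in the sample size.** Time-uniform PAC-Bayes bounds are usually derived from martingales (Chugg et al., 2023; Jang et al., 2023). Rodríguez-Gálvez et al. (2024) observe that a union bound over $n$ can always be used instead, at a logarithmic cost. The usual weights, of order $n^{-2}$, would raise the power of $n$ inside the logarithm in (1). Our shift avoids this loss. Integrating a union bound, as we do in Section 7, is a standard way of proving maximal inequalities. For the log-wealth we also use Cover's (1991) comparison between the best bet and the average bet, which we reprove by the argument of Blum and Kalai (1999).

## 3 Definitions and preliminaries

Write $x_+=\max\{x,0\}$. For $P\ll P_0$ with density $r$, let

$$
D_{\rm KL}=\int r\ln r\,dP_0,\qquad D_{\rm TV}=\int(r-1)_+\,dP_0,\qquad D_\alpha=\frac1{\alpha-1}\ln\int r^\alpha\,dP_0 .
$$

We omit the arguments $(P,P_0)$ when they are clear. If $P\not\ll P_0$, then $D_{\rm ZCP}$ and $D_{\rm KL}$ are infinite and our bounds are trivial. We therefore assume $P\ll P_0$ throughout.

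Each high-probability event below is defined by the data and the prior alone, and on that event the bound holds for every $P$. In particular, it holds for all data-dependent posteriors.

The *wealth* of a constant bet $\beta\in[-1,1]$ and the *optimal wealth* are

$$
W_n(\theta,\beta)=\prod_{i=1}^n\Big(1+\beta\big(f(\theta,X_i)-\mu(\theta)\big)\Big),\qquad W_n^*(\theta)=\max_{\beta\in[-1,1]}W_n(\theta,\beta).
$$

They play no role in the proof of (1).

Apart from the inequalities of Markov and Jensen, we need only one probabilistic fact.

**Hoeffding's inequality** (Hoeffding, 1963). *For each fixed $n\ge1$, $\theta\in\Theta$ and $t>0$,*

$$
\mathbb P\big\{\sqrt n\,|\Delta_n(\theta)|>t\big\}\le2e^{-2t^2}.\tag{2}
$$

## 4 Change of measure for the ZCP divergence

Given a posterior $P$ with density $r$ and a number $c\ge1$, define

$$
u=(r-1)_+,\qquad L=\tfrac12\ln(1+c^2u^2).
$$

Directly from the definitions,

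$$
r\le1+u,\qquad cu\le e^L,\qquad \int u\sqrt L\,dP_0\le\frac1{\sqrt2}\,D_{\rm ZCP}(P,P_0;c).\tag{3}
$$

We will apply the following lemma with $\varphi(x)=\sqrt x$ for Theorem 2, and with $\varphi(x)=\min\{x,n\}$ for Theorem 4.

**Lemma 1.** *Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $0\le\varphi(x)\le e^x$. Let $G:\Theta\to[0,\infty)$ be measurable, with $\int e^G\,dP_0\le c$. Then, for every $P$,*

$$
\int\varphi(G)\,dP\le\varphi(\ln c)+\int u\,\varphi(L)\,dP_0+1 .
$$

*Proof.* We claim that, pointwise,

$$
u\,\varphi(G)\le u\,\varphi(L)+e^G/c .
$$

If $G\le L$, this follows from monotonicity. Suppose $G>L$. A nonnegative concave function is subadditive, so

$$
u\big(\varphi(G)-\varphi(L)\big)\le u\,\varphi(G-L)\le u\,e^{G-L}\le e^G/c .
$$

This proves the claim. Since $r\le1+u$, it follows that

$$
r\,\varphi(G)\le\varphi(G)+u\,\varphi(L)+e^G/c .
$$

Now integrate against $P_0$. The last term contributes at most $1$. Two applications of Jensen's inequality give $\int\varphi(G)\,dP_0\le\varphi\big(\int G\,dP_0\big)\le\varphi(\ln c)$. ∎

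## 5 Main results

Our first theorem is proved in Section 7.

**Theorem 2 (Hoeffding-type bound).** *Fix a prior $P_0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n\ge1$ and all $P$,*

$$
\int|\Delta_n|\,dP\le\frac{\frac1{\sqrt2}\,D_{\rm ZCP}\big(P,P_0;\sqrt{2n}/\delta\big)+2+\sqrt{\ln(\sqrt{2n}/\delta)}}{\sqrt n}.
$$

This implies (1) term by term.

**Remark 3.** The proof uses the data only through (2). Theorem 2 therefore holds for any jointly measurable random functions $\Delta_n(\theta)$ that satisfy (2), whatever the dependence between different values of $n$. For example, $\Delta_n(\theta)$ may be any centered function of $X_1,\dots,X_n$ that changes by at most $1/n$ when one observation is replaced. In that case (2) is the inequality of McDiarmid (1989).

Our second theorem is proved in Appendix A.

**Theorem 4 (Log-wealth bound).** *Fix a prior $P_0$ and $\delta\in(0,1)$, and put $c_n=\sqrt2\,n^{5/2}/\delta$. With probability at least $1-2\delta$, for all $n\ge2$, all $\alpha>1$ and all $P$,*

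$$
\int\ln W_n^*\,dP\le\frac1{\sqrt2}\sqrt{\ln c_n+\frac{\ln n}{\alpha-1}+D_\alpha}\;D_{\rm ZCP}(P,P_0;c_n)+\ln c_n+2 .
$$

The corresponding upper bound of Kuzborskij et al. (2024) is

$$
\frac1{\sqrt2}\sqrt{\ln\frac{4n^2}\delta+\frac{\alpha\ln n}{\alpha-1}+D_\alpha}\;D_{\rm ZCP}(P,P_0;c_n)+\ln\Big(2e^2\sqrt n\Big(1+\frac{4n^2}\delta\Big)\Big)+\frac\delta{n(n+1)}.\tag{4}
$$

Theorem 4 implies it, because $\frac{\alpha}{\alpha-1}=1+\frac1{\alpha-1}$, $c_n\le4n^3/\delta$ and $c_n\le 8n^{5/2}/\delta$.

**Remark 5.** The statement of (4) in the arXiv version of their paper reads $\alpha\in(0,1)$. This is a misprint for $\alpha>1$, the range used in its proof and in its asymptotic corollary. Appendix B.2 shows that (4) fails for every $\alpha\in(0,1)$.

### 5.1 Recovering the better-than-KL form

The proof of Theorem 2 also gives an explicit bound in terms of $D_{\rm KL}D_{\rm TV}$. The calculation is in Appendix B.1.

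**Corollary 6.** *With probability at least $1-\delta$, for all $n\ge1$ and all $P$,*

$$
\int|\Delta_n|\,dP\le\frac{\sqrt{2D_{\rm KL}D_{\rm TV}}+2+(1+D_{\rm TV})\sqrt{\ln(\sqrt{2n}/\delta)}}{\sqrt n}.
$$

## 6 Conclusions

Both ZCP inequalities follow from a bound on an exponential moment under the prior, which is also the starting point of the classical KL analysis. In both proofs, the parameter $c$ of the divergence is simply the bound on that moment. Uniformity in the sample size needs only a union bound. We have not tried to optimize the constants.

## 7 Proof of Theorem 2: Hoeffding-type bound

Define

$$
G_n(\theta)=\big(\sqrt n\,|\Delta_n(\theta)|-1\big)_+^2,\qquad V(\theta)=\sup_{n\ge1}\Big(G_n(\theta)-\tfrac12\ln n\Big).
$$

The term $n=1$ shows that $V\ge0$. Fix $\theta$ and $s\ge0$. A union bound and (2) give

$$
\mathbb P\{V(\theta)>s\}\le\sum_{n\ge1}2\exp\Big(-2\Big(1+\sqrt{s+\tfrac12\ln n}\Big)^2\Big)\le2e^{-2-2s}\sum_{n\ge1}\frac{e^{-\sqrt{8\ln n}}}n .
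$$

The terms of the last series decrease. Comparing it with an integral and substituting $y=\sqrt{8\ln x}$, we see that its sum is at most

$$
1+\int_1^\infty\frac{e^{-\sqrt{8\ln x}}}{x}\,dx=1+\frac14\int_0^\infty ye^{-y}\,dy=\frac54 .
$$

Hence

$$
\mathbb E\,e^{V(\theta)}=1+\int_0^\infty e^s\,\mathbb P\{V(\theta)>s\}\,ds\le1+\frac5{2e^2}<\sqrt2 .
$$

By Tonelli's theorem and Markov's inequality, $\int e^V\,dP_0\le\sqrt2/\delta$ with probability at least $1-\delta$. Since $e^{G_n}\le\sqrt n\,e^V$, on this event

$$
\int e^{G_n}\,dP_0\le\frac{\sqrt{2n}}\delta\qquad\text{for all }n\ge1 .
$$

Apply Lemma 1 with $G=G_n$, $c=\sqrt{2n}/\delta$ and $\varphi(x)=\sqrt x$. Because $\sqrt n|\Delta_n|\le1+\sqrt{G_n}$, we obtain, for all $n$ and $P$,

$$
\sqrt n\int|\Delta_n|\,dP\le2+\sqrt{\ln c}+\int u\sqrt L\,dP_0 .\tag{5}
$$

The last inequality in (3) completes the proof. ∎

## Appendix A. Proof of Theorem 4: Log-wealth bound

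**The exponential moment.** Fix $\theta$ and omit it from the notation. Let $\xi_i=f(\theta,X_i)-\mu(\theta)\in[-1,1]$, and let $\beta^*$ maximize $W_n$. For $b\in\{-1,1\}$ and $s\in[0,1]$,

$$
1+\big(s\beta^*+(1-s)b\big)\xi_i=s(1+\beta^*\xi_i)+(1-s)(1+b\xi_i)\ge s(1+\beta^*\xi_i)\ge0 .
$$

Thus $W_n(s\beta^*+(1-s)b)\ge s^nW_n^*$. Integrating over the two segments from $\beta^*$ to $\pm1$, whose lengths sum to $2$, gives

$$
\frac12\int_{-1}^1W_n(\beta)\,d\beta\ge\frac{W_n^*}{n+1}.
$$

By independence, $\mathbb EW_n(\beta)=1$ for each fixed $\beta$, so $\mathbb EW_n^*\le n+1$. Tonelli's theorem, Markov's inequality and a union bound now yield

$$
\mathbb P\Big\{\exists n\ge2:\int W_n^*\,dP_0>c_n\Big\}\le\frac\delta{\sqrt2}\sum_{n\ge2}\big(n^{-3/2}+n^{-5/2}\big)\le\frac\delta{\sqrt2}\Big(2+\frac23\Big)<2\delta .
$$

**The change of measure.** Work on the complement of this event. Fix $n\ge2$, $\alpha>1$ and $P$, and write $c=c_n$. We may assume $D_\alpha<\infty$. Since $1\le W_n^*\le2^n$, the function $G=\ln W_n^*$ takes values in $[0,n]$. Lemma 1 with $\varphi(x)=\min\{x,n\}$ gives

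$$
\int\ln W_n^*\,dP\le\ln c+1+\int u\min\{L,n\}\,dP_0 .\tag{6}
$$

As in Kuzborskij et al. (2024), we use the crude bound $n$ on a set whose posterior mass is controlled by $D_\alpha$. Put

$$
T=\ln c+\frac{\ln n}{\alpha-1}+D_\alpha .
$$

Where $u>0$, we have $e^L\le1+cu\le cr$, because $c\ge1$. If in addition $cr\le e^T$, then $L\le T$, and so $L\le\sqrt{TL}$. Using $u\le r$ on the remaining set, we get

$$
\int u\min\{L,n\}\,dP_0\le\sqrt T\int u\sqrt L\,dP_0+n\,P\{cr>e^T\}.
$$

Markov's inequality under $P$, applied to $r^{\alpha-1}$, gives

$$
P\{cr>e^T\}\le e^{(\alpha-1)(\ln c-T+D_\alpha)}=\frac1n .
$$

Substituting these two bounds into (6) and using (3) proves the theorem. ∎

## Appendix B. Remaining proofs

### B.1 Proof of Corollary 6

Start from (5), with $c=\sqrt{2n}/\delta$. Where $r>1$, we have $L\le\ln c+\ln r$, as in Appendix A. On the same set, the elementary inequality $\ln r\ge2(r-1)/(r+1)$ rearranges to

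$$
(r-1)\ln r\le2(r\ln r-r+1).
$$

The right side is nonnegative for all $r\ge0$, and its integral against $P_0$ is $2D_{\rm KL}$. Therefore $\int uL\,dP_0\le D_{\rm TV}\ln c+2D_{\rm KL}$. By the Cauchy–Schwarz inequality,

$$
\int u\sqrt L\,dP_0\le\sqrt{D_{\rm TV}\big(D_{\rm TV}\ln c+2D_{\rm KL}\big)}\le D_{\rm TV}\sqrt{\ln c}+\sqrt{2D_{\rm KL}D_{\rm TV}} .
$$

Inserting this into (5) proves the corollary. ∎

### B.2 Proof of the claim in Remark 5

Fix $\alpha\in(0,1)$ and $\delta=1/4$, and let $n$ be large. Let $P_0$ be uniform on $\Theta=\{0,1\}^{n^2}$. Let the observations $X_i=(J_i,B_i)$ be independent and uniform on $\{1,\dots,n^2\}\times\{0,1\}$. Set $f(\theta,(j,b))=\mathbf 1\{\theta_j=b\}$, so that $\mu\equiv1/2$.

The indices $J_1,\dots,J_n$ are distinct with probability at least $1-\binom n2/n^2>1/2$. On that event, the set

$$
A=\{\theta:\theta_{J_i}=B_i\text{ for all }i\le n\}
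$$

has prior mass $2^{-n}$, and $W_n^*=(3/2)^n$ on $A$. The posterior $P=\frac12P_0+\frac12P_0(\,\cdot\mid A)$ therefore satisfies

$$
\int\ln W_n^*\,dP\ge\frac n2\ln\frac32 .
$$

Its density satisfies $1/2\le r\le2^n$. Hence

$$
D_\alpha\le\frac{\alpha\ln2}{1-\alpha},\qquad D_{\rm ZCP}(P,P_0;c_n)\le2\sqrt{\ln(1+c_n^24^n)}=O(\sqrt n).
$$

So (4) either has a negative radicand or is $O(\sqrt{n\ln n})$. For large $n$, it fails to bound $\int\ln W_n^*\,dP$ with probability greater than $1/2=2\delta$. ∎
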